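# A Capacity-Independent Error Floor for Symmetric Learning of VAEs with Learned Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric equilibrium learning trains the decoder and the encoder of a variational autoencoder (VAE) as two players, each maximising its own likelihood. Without labels it is the wake-sleep algorithm. We ask whether it recovers the data distribution once the networks are large enough. We consider a standard normal prior, a Gaussian decoder with learned isotropic noise $\sigma$, and a diagonal Gaussian encoder that is a best response to the decoder. We prove that for every non-Gaussian data density that is positive, $C^1$ and of finite Fisher information, there is a $\delta>0$ such that the wake phase increases $\sigma$ whenever the model is within total variation $\delta$ of the data. The constant does not depend on the decoder network, the latent dimension or $\sigma$. Hence no equilibrium lies within $\delta$ of the data, and no gradient trajectory with non-summable steps converges to them. In the same model class, ELBO maximisation recovers every such density of finite variance. The result extends to factorised discrete latent variables, where the possible exceptions are finite Gaussian mixtures. For smoother densities and unrestricted decoders, it also extends to equilibria with full-covariance encoders.

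## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014) fits a latent variable model $p(x,z)=\rho(z)p(x\mid z)$ to a data density $\pi(x)$ with the help of an encoder $q(z\mid x)$. Usually both parts maximise the evidence lower bound (ELBO). Flach et al. (2024) proposed to give each part its own utility,
$$
L_p=\mathbb E_{\pi(x)}\mathbb E_{q(z\mid x)}\log p(x,z),\qquad L_q=\mathbb E_{p(x,z)}\log q(z\mid x),\tag{1}
$$
and to seek a Nash equilibrium. Gradient play in this game is the wake-sleep algorithm of Hinton et al. (1995). It needs no reparametrisation, and in the experiments of Flach et al. it gave models comparable to those of ELBO learning, with more consistent encoder–decoder pairs.

The basic statistical question about this method is whether it learns $\pi$ when data and network capacity are unlimited. Frey et al. (1996) studied the quality of wake-sleep density estimates empirically, and the convergence results of Ikeda et al. (1998) and Flach et al. (2024) concern linear and log-linear models. For the ELBO there is a positive answer (Dai and Wipf, 2019): as the decoder noise vanishes, the posteriors of a nonlinear decoder become Gaussian, and the restriction on the encoder ceases to matter. One might expect the same mechanism to work for the game.

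We show that it does not. For the standard Gaussian VAE with learned isotropic noise and an optimal encoder, symmetric learning cannot approach any regular non-Gaussian density. This holds uniformly over all decoders, latent dimensions and noise levels, and even if the data were generated by a model in the class.

The cause is that the game enforces consistency too strongly. An exact identity shows that an equilibrium close to the data must have an encoder–posterior divergence of order $o(\sigma^2)$. A rigidity theorem, our main technical contribution, shows that this accuracy is attainable only for Gaussian data.

Section 2 fixes the setting. Section 3 states the main theorem and derives it from these two ingredients. Section 4 treats full-covariance encoders, encoders of limited capacity and ELBO learning. The remaining proofs are in the appendices.

## 2 PROBLEM FORMULATION

*Decoder.* A *model* consists of a latent dimension $k$, a Borel map $f$ from the latent space to $\mathbb R^d$, and a noise level $\sigma>0$. It defines $p(x\mid z)=\mathcal N(x;f(z),\sigma^2I)$. We write $p$ for the density of $x$ and $P_x$ for the posterior of $z$.

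*Prior and encoder.* We consider three cases.

- **(D)** The prior is $\rho=\mathcal N(0,I_k)$ and the encoder is Gaussian with diagonal covariance.
- **(F)** The prior is the same and the encoder is Gaussian with full covariance.
- **(C)** The prior is any positive product distribution on $\{1,\dots,M\}^k$, with $M$ fixed, and the encoder is factorised. Bernoulli latent variables correspond to $M=2$.

Let $\mathcal T$ be the span of the constants and the encoder's sufficient statistics. It consists of the quadratic polynomials without cross terms in (D), of all quadratic polynomials in (F), and of the additive functions in (C).

Unless stated otherwise, the encoder has unlimited capacity and plays its best response. For each $x$ it is the member $Q_x$ of its family that maximises $\mathbb E_{P_x}\log q$. Thus
$$
\log\frac{dQ_x}{d\rho}\in\mathcal T,\qquad \mathbb E_{Q_x}t=\mathbb E_{P_x}t\quad\text{for all }t\in\mathcal T.\tag{2}
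$$
We measure its inconsistency by
$$
J(x)=D_{\rm KL}(P_x\|Q_x)+D_{\rm KL}(Q_x\|P_x).
$$
The decoder's utility depends on the model through $\sigma$ and the reconstruction error $R=\mathbb E_\pi\mathbb E_{Q_x}|x-f(z)|^2$. With the encoder held fixed,
$$
\frac{\partial L_p}{\partial\log\sigma}=\frac{R}{\sigma^2}-d.\tag{3}
$$

*Data.* We call $\pi$ *regular* if it is a positive $C^1$ density whose score $s=\nabla\log\pi$ lies in $L^2(\pi)$. Unlabelled norms $\|\cdot\|$ and inner products $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. The score error of a model is $\xi=\nabla\log(\pi/p)$.

In cases (D) and (F) we call $\pi$ *exceptional* if it is Gaussian. In case (C) we call it exceptional if it is a mixture of at most $M^d$ Gaussians with a common isotropic covariance.

## 3 THE ERROR FLOOR

**Theorem 1.** *Consider case (D) or (C), and let $\pi$ be regular and not exceptional. There is a $\delta\in(0,1)$, depending only on $\pi$ (and $M$), such that every model $(k,f,\sigma)$ satisfies*
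$$
\mathrm{TV}(p,\pi)\le\delta\quad\Longrightarrow\quad \frac{R}{\sigma^2}-d\ \ge\ \delta\sigma^2 .
$$

By (3), the wake phase increases the noise at every model near the data. This constrains both the equilibria and the trajectories.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) Every model at which $L_p$ is stationary in $\sigma$ has $\mathrm{TV}(p,\pi)>\delta$. This includes every Nash equilibrium with a best-response encoder, whatever the class of maps $f$.*

*(b) Let $(k_t,f_t,\sigma_t)$ be models with $R_t<\infty$, where $k_t$ and $f_t$ are arbitrary and*
$$
\log\sigma_{t+1}=\log\sigma_t+\alpha_t\,(R_t/\sigma_t^2-d),\qquad \alpha_t\ge0,\quad\textstyle\sum_t\alpha_t=\infty .
$$
*Then $\mathrm{TV}(p_t,\pi)>\delta$ for infinitely many $t$.*

*Proof.* Part (a) follows from (3). If (b) fails, then from some time $t_0$ on, $\log\sigma_t$ increases by at least $\alpha_t\delta\sigma_{t_0}^2$ per step. So $\sigma_t\to\infty$. Since $p_t\le\sigma_t^{-d}$, this gives $\mathrm{TV}(p_t,\pi)\to1$, a contradiction. ∎

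In case (D) the exception is exact. A Gaussian $\pi$ is the marginal of a linear decoder with orthogonal columns, whose posterior is a diagonal Gaussian (Lucas et al., 2019). This pair is an equilibrium.

On the other hand, if $\pi$ is generated by a model with bounded non-constant $f$, then it is regular and non-Gaussian. Learning therefore leaves the true model even when it is initialised there.

**Consistency.** The first ingredient is an exact expression for the noise gradient.

**Proposition 1.** *In all three cases, if $\pi$ is regular and $R<\infty$, then $\xi\in L^2(\pi)$ and*
$$
\frac{R}{\sigma^2}-d=2\,\mathbb E_\pi J+\sigma^2\big(\|\xi\|^2-\langle\xi,s\rangle\big).\tag{4}
$$

*Proof.* Put $Y=(f(z)-x)/\sigma$, so that $dP_x/d\rho\propto e^{-|Y|^2/2}$. By (2), the term $\log(dQ_x/d\rho)$ cancels from $J(x)=(\mathbb E_{Q_x}-\mathbb E_{P_x})\log(dQ_x/dP_x)$. Hence
$$
2J(x)=\mathbb E_{Q_x}|Y|^2-\mathbb E_{P_x}|Y|^2.\tag{5}
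$$
Differentiating the Gaussian kernel gives Tweedie's formulas
$$
\mathbb E_{P_x}Y=\sigma\nabla\log p,\qquad \mathbb E_{P_x}|Y|^2=d+\sigma^2\Delta p/p.\tag{6}
$$
So $R<\infty$ implies $\nabla\log p\in L^2(\pi)$ and $\Delta p/p\in L^1(\pi)$.

The field $\pi\nabla\log p$ and its divergence are therefore integrable, and the divergence integrates to zero. This gives
$$
\mathbb E_\pi[\Delta p/p]=\langle\nabla\log p,\nabla\log p-s\rangle=\|\xi\|^2-\langle\xi,s\rangle .
$$
Averaging (5) over $\pi$ yields (4). ∎

At any equilibrium, (4) implies
$$
\mathbb E_\pi J\le\sigma^2\|s\|^2/8.
$$
This is an a-priori consistency guarantee that does not require the model to fit the data. If the model does fit, the term $\langle\xi,s\rangle$ is small and the bound improves to $o(\sigma^2)$.

**Rigidity.** The second ingredient shows that this improvement is impossible for general data. It does not involve the game.

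**Theorem 2.** *Let $\pi$ be regular. Consider a sequence of models, of arbitrary latent dimensions, with $\mathrm{TV}(p_n,\pi)\to0$ and $\sup_n\|\xi_n\|<\infty$. Assume that*
$$
\mathbb E_\pi J_n=o(\sigma_n^2)\ \text{ in cases (D) and (C)},\qquad \mathbb E_\pi J_n=o(\sigma_n^4)\ \text{ in case (F)}.
$$
*Then $\pi$ is exceptional.*

Appendix A contains the proof. Its idea is that nearby posteriors are exponential tilts of each other. If they are close to the encoder family, then both $Y$ and $|Y|^2$ are close to $\mathcal T$. In the Gaussian cases this makes $f$ nearly affine on each posterior, with a bound that is independent of $k$. The local affine maps change by $o(\sigma)$ over a step of length $\sigma$, so they agree over distances of order one.

*Proof of Theorem 1.* Suppose the theorem fails. By (4), there are models with $\mathrm{TV}(p_n,\pi)\to0$ and
$$
2\,\mathbb E_\pi J_n/\sigma_n^2+\|\xi_n\|^2\le\langle\xi_n,s\rangle+1/n.\tag{7}
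$$
In particular $\|\xi_n\|$ is bounded.

On every ball, the functions $\log(\pi/p_n)$ tend to zero in measure and have gradients bounded in $L^2$. By the Poincaré inequality they are bounded in $L^2$, and so they tend to zero in $L^1$. Integration by parts gives $\int\xi_n\cdot\Phi\,dx\to0$ for every smooth, compactly supported field $\Phi$.

The fields $\Phi/\pi$ are dense in $L^2(\pi)$, so $\langle\xi_n,s\rangle\to0$. Now (7) gives $\mathbb E_\pi J_n=o(\sigma_n^2)$. By Theorem 2, $\pi$ is exceptional, a contradiction. ∎

## 4 OTHER MODELS AND LEARNING SETUPS

**Full-Covariance Encoders.** The error floor of the equilibria is not caused by the factorisation of the encoder. Call a model *stationary* if $R=d\sigma^2$ and
$$
\mathbb E_\pi\mathbb E_{Q_x}\big[(f(z)-x)\cdot V(f(z))\big]=0\tag{8}
$$
for all bounded continuous fields $V$. Equation (8) says that $L_p$ is stationary under $f\mapsto f+tV\circ f$. Every Nash equilibrium with an unrestricted decoder is thus stationary.

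**Theorem 3.** *Consider case (F). Let $\pi$ be a positive non-Gaussian density such that $\log\pi$ is $C^3$ with bounded second and third derivatives. There is a $\delta>0$ such that every stationary model, of any latent dimension, has $\mathrm{TV}(p,\pi)>\delta$.*

The smoothness assumption holds for every compactly supported distribution convolved with a Gaussian. The proof, in Appendix B, combines (4) with (8) for a truncated score $V$. This gives $\mathbb E_\pi J=O(\sigma^5)$, which suffices for Theorem 2.

**Encoders of Limited Capacity.** For an encoder network that is not a best response, we can still exclude an exact fit. The only encoder direction needed is the rescaling $q_\beta\propto\rho\,(q/\rho)^\beta$.

**Proposition 2.** *Let $\pi$ be regular, and let $q$ be any encoder with values in one of the three families. Assume that $p=\pi$ and that $L_p$ is stationary in $\sigma$. Assume also that $L_q$ is stationary at $\beta=1$, in the sense that $\log(q/\rho)$ has the same finite mean under $p(x,z)$ and under $\pi(x)q(z\mid x)$. Then $q$ is the exact posterior almost everywhere, and $\pi$ is exceptional.*

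*Proof.* The average symmetrised divergence between $q(\cdot\mid x)$ and $P_x$ is the difference of the means of $\log(q/\rho)+|Y|^2/2$ under the two joint laws. The first terms cancel by assumption, and both second terms equal $d/2$. So $q$ is the posterior and $J=0$ almost everywhere. Apply Theorem 2 to the constant sequence. ∎

**ELBO Learning.** The model class itself has no error floor. The following variant of a result of Dai and Wipf (2019) is included for comparison and is proved in Appendix C.

**Proposition 3.** *Let $\pi$ be regular with finite variance. In cases (D) and (F) with $k\ge d$, the supremum of the ELBO over all models and encoders is $\mathbb E_\pi\log\pi$. Hence $D_{\rm KL}(\pi\|p_n)\to0$ along every maximising sequence.*

The ELBO has the same gradient in $\sigma$ as $L_p$. The two methods differ only in how the encoder is trained.

## 5 RELATED WORK

**Wake-Sleep.** Neal and Dayan (1997) and Ikeda et al. (1998) studied the algorithm for factor analysis, where the encoder can represent the posterior. Flach et al. (2024) analysed a log-linear relaxation of the game and showed that the utilities encourage consistency. Proposition 1 quantifies this effect. The bias caused by an inexact encoder motivated reweighted wake-sleep (Bornschein and Bengio, 2015). We know of no earlier lower bound on the bias that is uniform over decoders, latent dimensions and noise levels.

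**Consistent Pairs.** The closest result is that of Shekhovtsov et al. (2022). Building on Arnold and Strauss (1991), they show that exactly consistent exponential family VAEs are harmoniums, which are jointly Gaussian in case (D). They prove an approximate version on finite spaces with posteriors bounded from below, and they point out that nearly deterministic VAEs escape the conclusion. Theorem 2 covers that regime and gives a rate at which the escape is no longer possible.

Comparing polynomial degrees to obtain affinity appears in exact form in Sorrenson et al. (2020). The passage from small difference quotients to constancy follows an idea familiar from Brezis (2002).

**Decoder Noise.** Dai and Wipf (2019) and Reizinger et al. (2022) study the small-noise limit of the ELBO. Yacoby et al. (2020) show that the ELBO can give biased noise estimates. Damm et al. (2023) use stationarity in the variance parameters to express the ELBO through entropies, and Proposition 1 uses the same kind of variation.

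## 6 CONCLUSION

For the standard Gaussian VAE with learned isotropic noise and a best-response encoder, symmetric learning recovers a regular density only if it is Gaussian. Larger decoders and larger latent spaces cannot remove the error, although ELBO learning in the same class has no such floor for densities of finite variance.

The results concern population utilities, and the constant $\delta$ comes from a compactness argument and is not explicit. They do not cover fixed or latent-dependent noise, learned priors, or hierarchical models such as those in the experiments of Flach et al. (2024). These are natural modifications to try in order to avoid the floor.

## References

- Arnold, B. C. and Strauss, D. J. (1991). Bivariate distributions with conditionals in prescribed exponential families. *J. R. Stat. Soc. B* 53.
- Bornschein, J. and Bengio, Y. (2015). Reweighted wake-sleep. *ICLR*.
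- Brezis, H. (2002). How to recognize constant functions. Connections with Sobolev spaces. *Russian Math. Surveys* 57.
- Dai, B. and Wipf, D. (2019). Diagnosing and enhancing VAE models. *ICLR*.
- Damm, S., Forster, D., Velychko, D., Dai, Z., Fischer, A. and Lücke, J. (2023). The ELBO of variational autoencoders converges to a sum of entropies. *AISTATS*.
- Flach, B., Schlesinger, D. and Shekhovtsov, A. (2024). Symmetric equilibrium learning of VAEs. *AISTATS*.
- Frey, B. J., Hinton, G. E. and Dayan, P. (1996). Does the wake-sleep algorithm produce good density estimators? *NIPS 8*.
- Hinton, G. E., Dayan, P., Frey, B. J. and Neal, R. M. (1995). The "wake-sleep" algorithm for unsupervised neural networks. *Science* 268.
- Ikeda, S., Amari, S. and Nakahara, H. (1998). Convergence of the wake-sleep algorithm. *NIPS 11*.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
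- Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.
- Lucas, J., Tucker, G., Grosse, R. and Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*.
- Neal, R. M. and Dayan, P. (1997). Factor analysis using delta-rule wake-sleep learning. *Neural Computation* 9.
- Reizinger, P. et al. (2022). Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*.
- Shekhovtsov, A., Schlesinger, D. and Flach, B. (2022). VAE approximation error: ELBO and exponential families. *ICLR*.
- Sorrenson, P., Rother, C. and Köthe, U. (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*.
- Yacoby, Y., Pan, W. and Doshi-Velez, F. (2020). Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124.

## A PROOF OF THE RIGIDITY THEOREM

Constants $c,C$ may change from line to line. They never depend on $k$, $f$ or $\sigma$. We use two standard facts.

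First, suppose that the moment generating functions of a sequence of laws on $\mathbb R^d$ converge to finite limits on $\mathbb Q^d$. Then the laws converge weakly, and the limit law has the limiting moment generating function.

Second, a polynomial $h$ of degree $m$ in any number of Gaussian variables satisfies $\|h\|_{L^r}\le(r-1)^{m/2}\|h\|_{L^2}$ for $r\ge2$ (Janson, 1997, Theorem 5.10). For $m\le4$, the Cauchy–Schwarz inequality then gives
$$
\Pr(|h|>t)\le10^{-5}\quad\Longrightarrow\quad\|h\|_{L^2}\le2t.\tag{9}
$$

### A.1 Neighbouring posteriors

Fix $x$ and let $Y=(f(z)-x)/\sigma$. Write $P^u=P_{x+\sigma u}$ and $Q^u=Q_{x+\sigma u}$, with $P=P^0$ and $Q=Q^0$. Then
$$
\frac{dP^u}{dP}=e^{u\cdot Y-\Lambda(u)},\qquad \Lambda(u)=\frac{|u|^2}2+\log\frac{p(x+\sigma u)}{p(x)}.\tag{10}
$$
So $\Lambda$ is the cumulant generating function of $Y$ under $P$.

Define the Hellinger distance by $H(x)^2=\int(\sqrt{dP_x}-\sqrt{dQ_x})^2$. It satisfies $\mathrm{TV}(P_x,Q_x)\le H(x)\le\sqrt{J(x)}$. With $e_1,\dots,e_d$ the standard basis, put
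$$
\varepsilon(x)=H(x)+\sum_{j=1}^dH(x+\sigma e_j),\qquad b(x)=\max_{u\in U}\Big|\log\frac{p(x+\sigma u)}{p(x)}\Big| .
$$
Here $U\subset\mathbb Q^d$ is a finite set containing the points $\pm60d\,e_j$. By (10), $b(x)\le K$ implies
$$
\mathbb E_Pe^{60|Y|}\le C(d,K).\tag{11}
$$
We choose $U$ and $b_0\in(0,1]$, depending only on $d$, so that $b(x)\le b_0$ also implies
$$
P\big(|v\cdot Y-t|\le\tfrac12\big)\le\tfrac12\qquad\text{for all unit vectors }v\text{ and all }t\in\mathbb R.\tag{12}
$$
Such a choice exists. Otherwise there would be a sequence of laws violating (12) and converging to $\mathcal N(0,I)$, which gives each such slab a probability below $0.39$.

Let $r_u=\log(dP^u/dQ^u)$ and define
$$
\hat Y_j=Y_j-r_{e_j}+r_0,\qquad S=|Y|^2+2r_0 .\tag{13}
$$
Then $\hat Y_j=\log(dQ^{e_j}/dQ)+\Lambda(e_j)$ and $S=\text{const}-2\log(dQ/d\rho)$. Both belong to $\mathcal T$.

**Lemma 1.** *For all $K,\kappa>0$ there is a $C=C(d,K,\kappa)$ with the following property. Suppose that $b(x)\le K$, $|u|\le2$ and $\varepsilon(x)+H(x+\sigma u)\le1/C$. Then, outside an event of probability at most $\kappa$ under both $P$ and $Q$,*
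$$
|Y|\le C,\qquad |r_0|+|Y-\hat Y|+\big||\hat Y|^2-S\big|\le C\varepsilon(x),\qquad |r_u|\le CH(x+\sigma u).
$$

*Proof.* By (11), $|Y|\le t$ with high $P$-probability for a suitable constant $t$. On this event $dP/dP^u\le Ce^{2t}$. Moreover,
$$
\mathbb E_{P^u}(e^{-r_u/2}-1)^2=H(x+\sigma u)^2 .
$$
Markov's inequality gives the bound on $r_u$. Applying it also to $0,e_1,\dots,e_d$ and using (13) gives the other bounds. Passing from $P$ to $Q$ costs at most $H(x)$ in probability. ∎

### A.2 Gaussian encoders

Write $Q_x=\mathcal N(g(x),\Sigma(x))$ and $|y|_x=|\Sigma(x)^{-1/2}y|$. Let $G(x)$ be the $k\times d$ matrix with columns $g(x+\sigma e_j)-g(x)$. Let $\bar Y$ be the projection of $\hat Y$ onto the affine functions of $z$ in $L^2(Q)$. Put $\eta=\varepsilon$ in case (D) and $\eta=\sqrt\varepsilon$ in case (F).

**Lemma 2.** *For every $K$ there are $\varepsilon_0,c,C>0$, depending only on $d$ and $K$, such that the following holds whenever $b(x)\le K$ and $\varepsilon(x)\le\varepsilon_0$.*

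*(i) $\|\hat Y\|_{L^2(Q)}\le C$ and $\|\hat Y-\bar Y\|_{L^2(Q)}\le C\sqrt{\varepsilon(x)}$.*

*(ii) Suppose also that $b(x)\le b_0$, $|u|\le2$ and $H(x+\sigma u)\le\varepsilon_0$. Put $\eta'=\eta(x)+H(x+\sigma u)$. Then*
$$
(1-C\eta')\Sigma(x)\preceq\Sigma(x+\sigma u)\preceq(1+C\eta')\Sigma(x),
$$
$$
|g(x+\sigma u)-g(x)-G(x)u|_x\le C\eta',
$$
*and $|G(x)v|_x\ge c|v|$ for all $v\in\mathbb R^d$.*

*Proof.* Let $w=\Sigma(x)^{-1/2}(z-g(x))$, which is standard normal under $Q$. Write
$$
\hat Y_j=c_j+a_j\cdot w+w^\top B_jw-\operatorname{tr}B_j
$$
with $B_j$ symmetric. Let $A$ be the matrix with columns $a_j$, and let $\beta=\max_j\|B_j\|_F$. Lemma 1 and (9) give
$$
\|\hat Y\|_{L^2(Q)}\le C,\qquad\big\||\hat Y|^2-S\big\|_{L^2(Q)}\le C\varepsilon .
$$
Since $S$ is quadratic, the Hermite components of $|\hat Y|^2$ of degrees three and four have norm at most $C\varepsilon$.

*Degree four.* This component has norm $\sqrt{24}\,\|\Theta\|_F$, where $\Theta$ is the symmetrisation of $\sum_jB_j\otimes B_j$. We have
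$$
3\|\Theta\|_F^2=\sum_{i,j}(\operatorname{tr}B_iB_j)^2+2\sum_{i,j}\operatorname{tr}(B_iB_jB_iB_j).
$$
Evaluating $\Theta$ at unit eigenvectors of $B_i$ shows that $\|B_i\|_{\rm op}^2\le\|\Theta\|_F$. Hence
$$
|\operatorname{tr}(B_iB_jB_iB_j)|\le\|B_iB_j\|_F^2\le\|\Theta\|_F\,\beta^2 .
$$
It follows that $\beta^4\le3\|\Theta\|_F^2+2d^2\|\Theta\|_F\beta^2$, so $\beta^2\le C\varepsilon$. This proves (i).

*Non-degeneracy.* Let $b(x)\le b_0$, and suppose that $|Av|<1/10$ for a unit vector $v$. Chebyshev's inequality gives $Q(|Av\cdot w|\le0.4)\ge15/16$. For small $\varepsilon_0$, part (i) and Lemma 1 then place $v\cdot Y$ within $1/2$ of a constant with $P$-probability above $1/2$. This contradicts (12). So $|Av|\ge|v|/10$ for all $v$.

*Degree three.* In case (D) the matrices $B_j$ are diagonal. Put $\beta_l=((B_j)_{ll})_{j\le d}\in\mathbb R^d$. The cubic terms of $|\hat Y|^2$ are
$$
2\sum_{i,l}(A\beta_l)_i\,w_iw_l^2 .
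$$
These monomials are distinct, and the corresponding Hermite polynomials are orthogonal with norms at least one. So $\sum_l|A\beta_l|^2\le C\varepsilon^2$, and non-degeneracy gives $\beta\le C\varepsilon$. In both cases we now have $\beta\le C\eta(x)$.

*Neighbouring encoders.* By (10), the quadratic polynomial $\log(dQ^u/dQ)-u\cdot\hat Y+\Lambda(u)$ equals $u\cdot(Y-\hat Y)+r_0-r_u$. By Lemma 1 and (9), its $L^2(Q)$ norm is at most $C\eta'$.

If $Q^u=\mathcal N(\mu,D)$ in the coordinates $w$, then
$$
\log\frac{dQ^u}{dQ}=w^\top D^{-1}\mu+\tfrac12w^\top(I-D^{-1})w+\text{const}.
$$
Comparing coefficients gives $\|I-D^{-1}\|_F\le C\eta'$ and $|D^{-1}\mu-Au|\le C\eta'$. Hence $|\mu-Au|\le C\eta'$. Taking $u=e_j$ shows that $\Sigma(x)^{-1/2}G(x)=A+O(\eta(x))$. All claims of (ii) follow. ∎

### A.3 Discrete encoders

**Lemma 3.** *In case (C), consider a sequence of models and points $x_n$ with $b(x_n)\le K$ and $\varepsilon(x_n)\to0$. Every weak limit of the law of $Y$ under $P$ is supported on at most $M^d$ points.*

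*Proof.* We omit the index $n$ and work under the product measure $Q$. By Lemma 1, $\hat Y$ is tight, and both $Y-\hat Y$ and $|\hat Y|^2-S$ tend to zero in probability.

Write $\hat Y=\sum_iy_i(z_i)$ and let $z'$ be an independent copy of $z$. For $I\subset\{1,\dots,k\}$ put
$$
\Delta_I=\sum_{i\in I}\big(y_i(z_i')-y_i(z_i)\big),\qquad\tau(I)=\mathbb E\min(1,|\Delta_I|).
$$
The function $\tau$ is subadditive. By symmetry and independence, $\Pr(|\Delta_I|>t)\le2\Pr(|\Delta_{I'}|>t)$ whenever $I\subset I'$. So the $\Delta_I$ are uniformly tight, and $\tau(I)\le2\tau(I')$ for $I\subset I'$.

Let $I$ and $I'$ be disjoint. Replace $z$ by $z'$ on neither, on one, or on both of these sets. Each of the four resulting points has law $Q$. Since $S$ is additive, the mixed difference of $|\hat Y|^2-S$ over them is $2\Delta_I\cdot\Delta_{I'}$. This quantity therefore tends to zero in probability.

Suppose that, along a subsequence, $r$ disjoint sets have $\tau$ bounded away from zero. Their variables $\Delta_I$ have subsequential limits that are independent and almost surely pairwise orthogonal. Each limit is non-zero with positive probability, so $r\le d$.

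Choose $r$ maximal over all subsequences, and pass to a subsequence that attains it. If $r\ge1$, enlarge one set so that the $r$ sets partition the indices. Fix one of them, $I$, and a small $\theta>0$. Let $i$ be the first index at which the initial segment of $I$ has $\tau>\theta$. By maximality, the part of $I$ after $i$ has $\tau\to0$. So
$$
\tau(I\setminus\{i\})\le\theta+o(1).
$$

Letting $\theta\to0$ slowly, we find at most $d$ indices whose complement has $\tau\to0$. For $r=0$ this holds with no indices. The sum of the $y_i(z_i)$ over that complement differs from a constant by a term that vanishes in probability. Thus $Y$ is asymptotically equal to a variable with at most $M^d$ values. ∎

### A.4 Proof of Theorem 2

Since $p_n\le\sigma_n^{-d}$, the noise levels are bounded. Pass to a subsequence with $\sigma_n\to\sigma_*$. We use throughout that $\pi$ is bounded below on compact sets.

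**Non-vanishing noise.** Let $\sigma_*>0$. The densities $p_n$ are then uniformly Lipschitz, so they converge to $\pi$ locally uniformly. Choose points $x_n$ in the unit ball with $\varepsilon(x_n)\to0$ and, along a subsequence, $x_n\to x_*$. Then $b(x_n)$ is bounded. By (10), the law of $Y$ converges to a law $\nu$ with
$$
\log\int e^{u\cdot y}\,\nu(dy)=\frac{|u|^2}2+\log\frac{\pi(x_*+\sigma_*u)}{\pi(x_*)}.
$$
In cases (D) and (F), Lemmas 1 and 2(i) show that $\nu$ is a limit of Gaussian laws. So $\log\pi$ is quadratic.

In case (C), Lemma 3 shows that $\nu$ has at most $M^d$ atoms. The display then expresses $\pi$ as a mixture of at most $M^d$ Gaussians with covariance $\sigma_*^2I$.

**Vanishing noise.** Let $\sigma_*=0$. The functions $\nabla\log p_n$ are bounded in $L^2$ on compact sets. Hence, for each compact set $\mathcal K$ and each $u$,
$$
\int_{\mathcal K}\big|\log p_n(x+\sigma_nu)-\log p_n(x)\big|^2dx=O(\sigma_n^2).\tag{14}
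$$
In case (C) we can therefore choose $x_n$ with $\varepsilon(x_n)\to0$ and $\Lambda(u)\to|u|^2/2$ for all rational $u$. Then $Y$ converges in law to $\mathcal N(0,I)$, which contradicts Lemma 3. So this case does not occur.

In cases (D) and (F), put $\omega(x)=\eta(x)+\mathbf 1\{b(x)>b_0\}$. The hypothesis on $J_n$, Hölder's inequality and (14) give
$$
\int_{\mathcal K}\omega\,dx=o(\sigma_n)\quad\text{for each compact }\mathcal K.\tag{15}
$$
Fix $L>1$ and write $\sigma=\sigma_n$ and $N=\lceil L/\sigma\rceil$. For $|x|\le1$ and $|v|\le L$, define
$$
x^t=x+tv/N,\qquad\Omega(x,v)=\sum_{t=0}^N\omega(x^t).
$$
By (15), the integral of $\Omega$ over these pairs $(x,v)$ tends to zero. So we can choose $x=x_n$ such that $\Omega(x_n,\cdot)\to0$ in $L^1$ on the ball $|v|\le L$.

Consider a $v$ for which $\Omega=\Omega(x,v)$ is below a small constant. Put $u=v/(N\sigma)$, so that $|u|\le1$, and let $\eta_t=\eta(x^t)+\eta(x^{t+1})$. Apply Lemma 2(ii) at $x^t$ with the displacements $u$ and $u+e_j$. Consecutive covariances then agree up to a factor $1\pm C\eta_t$, and
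$$
|g(x^{t+1})-g(x^t)-G(x^t)u|_{x^t}+\max_j\big|(G(x^{t+1})-G(x^t))e_j\big|_{x^t}\le C\eta_t .
$$
Since $\sum_t\eta_t\le2\Omega$, all the norms $|\cdot|_{x^t}$ are comparable, and the columns of $G(x^t)-G(x)$ have norm at most $C\Omega$. Summing over $t$ gives
$$
\Sigma(x+v)\preceq2\Sigma(x),\qquad\big|g(x+v)-g(x)-G(x)v/\sigma\big|_x\le CN\Omega.\tag{16}
$$

By Lemma 2(ii), $G(x)$ has a left inverse $\Gamma$ with $|\Gamma y|\le C|y|_x$. Define the affine map
$$
F_n(z)=x+\sigma\Gamma(z-g(x)),
$$
which does not depend on $v$. By (16), under $Q_{x+v}$ the vector $F_n(z)-(x+v)$ is Gaussian, with mean $O(L\Omega)$ and covariance at most $C\sigma^2I_d$. Moreover, $\mathrm{TV}(P_{x+v},Q_{x+v})\le\Omega$.

Now draw $x'\sim p_n$ and $z\sim P_{x'}$, so that $z\sim\mathcal N(0,I_k)$. Take $v=x'-x_n$. Since $\mathrm{TV}(p_n,\pi)\to0$, for every $\theta>0$ we obtain
$$
\limsup_n\Pr\big(|F_n(z)-x'|>\theta\big)\le\pi(|x|>L-1).
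$$
Each $F_n(z)$ is Gaussian and $L$ is arbitrary. So $\pi$ is a weak limit of Gaussian laws, and is therefore Gaussian. ∎

## B FULL-COVARIANCE ENCODERS

In this appendix $\pi$ satisfies the assumptions of Theorem 3, and constants may depend on $\pi$. Integrating the inequality $\pi(x+v)\ge\pi(x)e^{s(x)\cdot v-C|v|^2}$ over $x$ gives $\mathbb E_\pi e^{v\cdot s}\le e^{C|v|^2}$. So $s$ is sub-Gaussian, and $\pi$ is regular.

**Lemma 4.** *Every stationary model with sufficiently small $\sigma$ satisfies $\mathbb E_\pi J\le C\sigma^5$.*

*Proof of Theorem 3.* Suppose that stationary models satisfy $\mathrm{TV}(p_n,\pi)\to0$. They obey (7), so $\|\xi_n\|$ is bounded and $\mathbb E_\pi J_n=o(\sigma_n^2)$, as in the proof of Theorem 1.

Pass to a subsequence on which $\sigma_n$ converges. If the limit is positive, then $\mathbb E_\pi J_n=o(\sigma_n^4)$. If the limit is zero, the same follows from Lemma 4. By Theorem 2, $\pi$ is Gaussian, a contradiction. ∎

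*Proof of Lemma 4.* By (4) and (5),
$$
2\,\mathbb E_\pi J+\sigma^2\|\xi\|^2=\sigma^2\langle\xi,s\rangle,\qquad\mathbb E_\pi\mathbb E_P|Y|^2\le\mathbb E_\pi\mathbb E_Q|Y|^2=d.\tag{17}
$$
In particular $\|\xi\|\le\|s\|$.

**Three regions.** Call $x$ *remote* if $|s(x)|>\sigma^{-1/4}$. The remote points have probability $O(\sigma^m)$ for every $m$. Call any other point *good* if $b(x)\le1$, and *bad* otherwise.

At a non-remote point, $\log\pi$ changes by $O(\sigma^{3/4})$ over distances $O(\sigma)$. Together with $H^2\le J$, this gives
$$
\mathbb E_\pi[\varepsilon^2;\text{ good}]\le C\,\mathbb E_\pi J.\tag{18}
$$
It also shows that at a bad point $b(x)\le C\sigma\max_{u\in U}\int_0^1|\xi(x+t\sigma u)|\,dt$. Hence
$$
\mathbb E_\pi[b^2;\text{ bad}]\le C\sigma^2\|\xi\|^2.\tag{19}
$$
By (10) and Chernoff's bound, $\mathbb E_P|Y|^2\le C(1+b^2)$ at every point.

**The test field.** Let $\chi$ be a smooth cut-off that equals one on the unit ball and vanishes outside the ball of radius two. Put $V=s\,\chi(\sigma^{1/4}s)$. Then $|V|\le C\sigma^{-1/4}$, the first two derivatives of $V$ are bounded uniformly in $\sigma$, and $V=s$ at non-remote points. Define
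$$
h=\sigma Y\cdot V(x+\sigma Y),\qquad\bar V(x)=\mathbb E_PV(x+\sigma Y),\qquad T(x)=\mathbb E_Qh-\mathbb E_Ph .
$$
Differentiating the Gaussian kernel gives $\operatorname{div}(p\bar V)=\sigma^{-2}p\,\mathbb E_Ph$. Hence
$$
\operatorname{div}(\pi\bar V)=\pi\big(\sigma^{-2}\mathbb E_Ph+\xi\cdot\bar V\big).
$$
This integrates to zero, and $\mathbb E_\pi\mathbb E_Qh=0$ by (8). So $\mathbb E_\pi T=\sigma^2\langle\xi,\bar V\rangle$.

At good points, Taylor's formula and (6) give $|\bar V-s|\le C\sigma^2(1+|\nabla\log p|)$. At bad points, $|\bar V-s|\le C\sigma b$. The remote points contribute negligibly. With (19) we obtain $\|\bar V-s\|\le C\sigma^2$, and (17) yields
$$
2\,\mathbb E_\pi J+\sigma^2\|\xi\|^2\le\mathbb E_\pi|T|+C\sigma^4\|\xi\|.\tag{20}
$$

**Crude bounds on $T$.** We have $|h|\le C\sigma^{3/4}|Y|$. By (17) and the Cauchy–Schwarz inequality, the remote points contribute $O(\sigma^5)$ to $\mathbb E_\pi|T|$.

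By (5), $|T|\le C\sigma^{3/4}(J+b^2)$ at bad points. Likewise $|T|\le C\sigma^{3/4}(J+\varepsilon^2)$ at good points with $\varepsilon>\varepsilon_0$, where $\varepsilon_0\le1$ comes from Lemma 2 with $K=1$.

**Good points with $\varepsilon\le\varepsilon_0$.** We claim that at these points
$$
|T|\le C\sigma^{1/2}(J+\varepsilon^2)+C\sigma^5.\tag{21}
$$
The function
$$
\hat h=\sigma V(x)\cdot\hat Y+\sigma^2\,\bar Y\cdot DV(x)\bar Y
$$
is a quadratic polynomial in $z$. By (2), $T=\int(h-\hat h)\,(dQ-dP)$.

Put $W=|\hat Y|+|\bar Y|^2$. Lemma 2(i) and the moment bound for Gaussian polynomials give $\mathbb E_Qe^{cW}\le C$. Also $|h|+|\hat h|\le C\sigma^{3/4}(|Y|+W)$. Let
$$
\ell=\log(1/\sigma),\qquad E=\{|Y|\le\ell/10,\ W\le\ell^2\}.
$$

*Outside $E$.* Let $\mu$ be either $P$ or $Q$. For an event $\mathcal A$ and a function $t\ge1$ on $\mathcal A$,
$$
\int_{\mathcal A}t\,d(P+Q)\le2J+2\int_{\mathcal A}te^t\,d\mu .\tag{22}
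$$
Indeed, where the density of the other measure exceeds $e^t$ times that of $\mu$, its product with $t$ is at most $2(dP-dQ)\log(dP/dQ)$.

Apply (22) with $t=|Y|$ and $\mu=P$ on $\{|Y|>\ell/10\}$, using (11). Apply it also with $t=cW/3$ and $\mu=Q$ on $\{W>\ell^2\}$. Each integral is at most $C(J+\sigma^5)$.

Where only the first event occurs, $W\le10\ell|Y|$. Where only the second occurs, $|Y|\le W$. So the complement of $E$ contributes at most $C\sigma^{3/4}\ell\,(J+\sigma^5)$ to $|T|$.

*On $E$.* Taylor's formula gives
$$
|h-\hat h|\le C\sigma^{3/4}|Y-\hat Y|+C\sigma^2\ell\,|\hat Y-\bar Y|+C\sigma^3\ell^3 .
$$
For a function $t$ with $0\le t\le C\ell^2$ on $E$, factorising $dQ-dP$ as a difference of squares gives
$$
\int_Et\,|dQ-dP|\le2H\|t\mathbf 1_E\|_{L^2(\mu)}+C\ell^2H^2,\qquad\mu\in\{P,Q\}.
$$
For $t=|\hat Y-\bar Y|$ we take $\mu=Q$ and use Lemma 2(i). For $t=|Y-\hat Y|$ we take $\mu=P$. On $E$, (13) gives
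$$
|Y_j-\hat Y_j|\le C\ell^2\big(|1-e^{-r_{e_j}/2}|+|1-e^{-r_0/2}|\big),
$$
and (10) gives $dP/dP^{e_j}\le C\sigma^{-1/10}$. Hence $\|(Y-\hat Y)\mathbf 1_E\|_{L^2(P)}\le C\ell^2\sigma^{-1/20}\varepsilon$.

Altogether, $E$ contributes at most
$$
C\big(\sigma^{7/10}\ell^2\varepsilon^2+\sigma^2\ell^3\varepsilon^{3/2}+\sigma^3\ell^3\varepsilon\big)\le C\sigma^{1/2}\varepsilon^2+C\sigma^5,
$$
by Young's inequality. This proves (21).

**Conclusion.** The bounds on $T$, together with (18) and (19), give
$$
\mathbb E_\pi|T|\le C\sigma^{1/2}\big(\mathbb E_\pi J+\sigma^2\|\xi\|^2\big)+C\sigma^5 .
$$
Insert this into (20) and use $C\sigma^4\|\xi\|\le\frac12\sigma^2\|\xi\|^2+C'\sigma^6$. For small $\sigma$, the terms in $J$ and $\xi$ are absorbed by the left-hand side. ∎

## C COMPARISON WITH THE ELBO

*Proof of Proposition 3.* Finite variance and finite Fisher information make $\log\pi$ integrable under $\pi$. The ELBO is at most $\mathbb E_\pi\log\pi-D_{\rm KL}(\pi\|p)$. It therefore suffices to approach $\mathbb E_\pi\log\pi$ in case (D) with $k=d$. Any further latent coordinates can be left at the prior.

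Fix $\theta\in(0,1)$ and choose $t$ with $\rho(|z_1|>t)=\theta$. Divide a large cube $\mathcal K$ into small cubes $\mathcal K_a$. Let $\mathcal K_a^+$ be the concentric open cube with $1+\theta$ times the volume of $\mathcal K_a$. Divide $\{|z_1|<t\}$ along $z_1$ into open slabs $Z_a$ of prior mass $m_a\ge(1-\theta)\pi(\mathcal K_a)$.

One-dimensional quantile maps give coordinatewise increasing diffeomorphisms $\Psi_a\colon\mathcal K_a^+\to Z_a$ with
$$
\rho(\Psi_a(x))\det D\Psi_a(x)=m_a/|\mathcal K_a^+| .
$$
Let $f=\Psi_a^{-1}$ on $Z_a$, and let $f(z)=z\mp(t+1)e_1$ on $\{\pm z_1>t\}$. Put $\Psi=\Psi_a$ on $\mathcal K_a$. Outside $\mathcal K$, put $\Psi(x)=x\pm(t+1)e_1$ according to the sign of $x_1$.

Use the diagonal encoder $\mathcal N(\Psi(x),\sigma^2D\Psi(x)^2)$. The ELBO at $x$ equals
$$
\mathbb E_q\log\rho(z)+\log\det D\Psi(x)+\frac d2-\frac{\mathbb E_q|x-f(z)|^2}{2\sigma^2}.
$$
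The encoder mean stays a fixed distance from the discontinuities of $f$, and $|f(z)|\le C+|z|$. So, as $\sigma\to0$, the last two terms cancel, and the expression is dominated by $C(1+|x|^2)$.

The limit of the ELBO is therefore at least
$$
\sum_a\pi(\mathcal K_a)\log\frac{\pi(\mathcal K_a)}{|\mathcal K_a|}+\log\frac{1-\theta}{1+\theta}-C(t)\,\mathbb E_\pi\big[1+|x|^2;\ x\notin\mathcal K\big].
$$
Let the mesh tend to zero, then let $\mathcal K$ increase to $\mathbb R^d$, and finally let $\theta\to0$. The bound tends to $\mathbb E_\pi\log\pi$. ∎
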